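\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\mk}[2]{\langle #1\rangle_{#2}}
\newcommand{\cG}{\mathcal{G}}

\begin{document}
\sloppy

\title{Five Random Bits Suffice to Add Any Number of Bits Securely Against One Curious Party}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how much randomness $m\ge3$ parties, linked by private channels, need in order to give one of them the integer sum of their inputs, with no error and with perfect security against any single honest-but-curious party. For input bits, Lee and Abbe showed that $\log_2 m$ random bits suffice and conjectured that this is optimal. We show that five fair coins suffice for every $m$, so the conjecture fails for all $m\ge33$. We also show that $\log_2 3-o(1)$ bits are necessary as $m\to\infty$. For inputs in $\{0,\dots,q-1\}$, the cost lies between $\log_2q-1$ and $\log_2(q-1)+5$, which determines it up to an additive constant for all $m$ and $q$. Finally, an elementary argument characterizes the functions computable under the weaker security notion of Lee and Abbe's memoryless model.
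\end{abstract}

\section{Introduction}
Suppose that $m$ voters each hold a number in $\{0,\dots,q-1\}$. One voter must learn the total, and no voter may learn anything else. For the total modulo $q$, one random symbol is enough: it travels around a ring and each voter adds an input to it. For the total over the integers, the same protocol needs a modulus about $m$ times larger, and thus about $\log_2m$ more random bits. Is this extra randomness necessary?

Private channels make every function securely computable against an honest-but-curious minority \cite{bgw,ccd}. Lee and Abbe \cite{la} measured the randomness of such a computation by the entropy of the parties' views given the inputs. For bits and one curious party, they found that the XOR costs one bit and that the integer sum costs at most $\log_2m$ bits. They conjectured that the second bound is tight. Data, Prabhakaran and Prabhakaran \cite{dpp} proved this for $m=3$.

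A separate line of work counts coin tosses. Kushilevitz, Ostrovsky and Ros\'en \cite{kor} showed that Boolean functions with linear-size circuits need only $O(1)$ coins. Applied to an adder circuit, their method gives $O(\log q)$ coins for the sum. The failure of the conjecture for sufficiently large $m$ is therefore implicit in \cite{kor}, although we have not seen it pointed out. The hidden factor is large: the method uses 73 coins even for the AND of $m$ bits. For the AND, this was lowered to 8 \cite{koprtv}, then to 6 \cite{cr}, and then, for sufficiently many parties, to 5 by Dittmer and Ostrovsky \cite{do}. The last paper also evaluates any circuit with two coins, provided that several additional parties without inputs are available for each gate. Coalitions of curious parties are treated in \cite{gis}, and the randomness rate of summation over a finite field is determined in \cite{sun}.

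In this paper, we show that the integer sum costs at most $\log_2(q-1)+5$ bits for every $m$, with no additional parties. This removes the $\log_2 m$ term of the ring protocol, and it replaces the factor in front of $\log_2 q$ in the circuit approach by the optimal factor 1. For bits, five coins suffice and $\log_23-o(1)$ bits are necessary.

The protocol runs the ring with the small modulus $8(q-1)$ and then counts how often the running total wrapped around. A wrap can occur at most once in every eight parties. The count is thus a small enough task for the voters themselves to act as helpers, with two further coins. The idea of two-coin evaluation by helpers comes from \cite{do}. What we add is the reduction to counting wraps, and a way of counting them with eight parties per possible wrap.

In the second part, we turn to the memoryless model of \cite{la}, for which converses and results beyond the XOR were left open, and give an exact feasibility condition.

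\section{Notation}
Logarithms are in base 2, $[n]=\{1,\dots,n\}$, and $\oplus$ is addition modulo 2. The parties are $P_1,\dots,P_m$, and $n=m-1$. For a vector $x$ and a set $U$ of coordinates, $x_U$ is the restriction of $x$ to $U$ and $\sigma_U(x)=\sum_{i\in U}x_i$. We write $S=X_1+\dots+X_n$.

\section{One-shot Model}
We use the model of \cite{la}, with inputs from an alphabet of any size $q\ge2$.

\begin{definition}
Party $P_i$ holds $X_i$, and the inputs are independent and uniform on $\{0,\dots,q-1\}$. A protocol has finitely many synchronous rounds. In each round, a party may make a private discrete random draw and send messages to the others over private channels. The view $Y_i$ of $P_i$ consists of its input, its draws and the messages that it receives. The protocol computes the sum
\begin{itemize}
\item {\bf accurately} if $Y_m$ determines $X_1+\dots+X_m$;
\item {\bf securely} if the law of $Y_i$ given all the inputs depends only on $X_i$ for $i\le n$, and only on $(X_m,S)$ for $i=m$.
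\end{itemize}
The randomness cost $\rho(m,q)$ is the infimum of $H(Y_1,\dots,Y_m|X_1,\dots,X_m)$ over accurate and secure protocols.
\end{definition}

\subsection{The cost of integer summation}
In this notation, Proposition 2 of \cite{la} states that $\rho(m,2)\le\log m$, and Conjecture 1 of \cite{la} asserts equality.

\begin{thm}\label{main}
For all $m\ge3$ and $q\ge2$,
\begin{equation*}
\log q-\frac{\log(m-1)}{m-2}\le\rho(m,q)\le\log(q-1)+5 .
\end{equation*}
The upper bound is achieved by a protocol whose only randomness is one uniform draw by $P_m$ from a set of size $32(q-1)$.
\end{thm}

The term subtracted on the left is at most 1. For bits, the next result separates the sum from the XOR when $m$ is large.

\begin{thm}\label{bits}
As $m\to\infty$, $\rho(m,2)\ge\log3-O(m^{-1/3})$.
\end{thm}

We prove the two converses first, and then construct the protocol.

\subsection{Proof of the converses}
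Take an accurate and secure protocol of finite cost. Fix $X_m$ to a value that minimizes the conditional entropy of the views, and write $X=(X_1,\dots,X_n)$. Let $M$ list the messages in order of time, one for each round and each ordered pair of parties, with a blank when nothing is sent. Let $M_i$ be the part of $M$ sent or received by $P_i$. The part exchanged between two given parties is called a \emph{link}. Since the views determine $M$, it is enough to bound $h=H(M|X)$ from below. We need three standard facts.

\begin{lemma}\label{basic}
\begin{enumerate}
\item[(i)] The law of a link given $X=x$ does not depend on $x$.
\item[(ii)] Let $U\subseteq[n]$. If two possible executions, on inputs $x$ and $x'$, agree on all links between $U$ and the other parties, then $\sigma_U(x)=\sigma_U(x')$.
\item[(iii)] Given all earlier messages, a message is independent of the input of its receiver.
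\end{enumerate}
\end{lemma}

\begin{proof}
(i) For $i,j\le n$, the law of the link between $P_i$ and $P_j$ depends only on $x_i$ and also only on $x_j$, so it is constant. For $j=m$, it depends only on $x_i$ and also only on the sum. As $n\ge2$, any two consecutive values of $x_i$ occur with a common sum, so the law is again constant.

(ii) Given the inputs, the probability of an execution is a product with one factor per party, which depends only on that party's view. Take the views of the parties in $U$ from the second execution and all other views from the first. The result is a possible execution in which $P_m$ has the same view as in the first. By accuracy, the two have the same sum.

(iii) The joint law of the inputs, the earlier messages and the present message factorizes in the same way. The receiver's input appears only in the receiver's factor, and this factor does not involve the present message.
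\end{proof}

The first converse is an entropy count of the kind used for modular sums; see \cite{kru,sun} for related arguments.

\begin{proof}[Proof of the lower bound in Theorem \ref{main}]
Expand each term of $\sum_{i=1}^mH(M_i|X_i)$ by the chain rule. Each message $\mu$ appears twice. Its sender's term is at least $H(\mu|\text{earlier messages},X)$. By (iii), its receiver's term is at least $H(\mu|\text{earlier messages})$. Moreover, $M$ determines $X$ by (ii). Hence
\begin{equation*}
\sum_{i=1}^mH(M_i|X_i)\ge H(M|X)+H(M)=2h+n\log q .
\end{equation*}
Security gives $H(M_i|X_i)=H(M_i|X)\le h$ for $i\le n$. It also gives $H(M_m)\le H(S)+H(M_m|S)\le H(S)+h$. Therefore $(n-1)h\ge n\log q-H(S)$, and the bound follows from $H(S)\le\log(nq)$.
\end{proof}

It is known that a single coin forces affine relations among messages or shares \cite{koprtv,mar}. The next proof finds such relations among all transcripts of probability above $1/3$, whatever randomness the protocol uses.

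\begin{proof}[Proof of Theorem \ref{bits}]
Let $\cG$ be the set of $x\in\{0,1\}^n$ for which some value $T(x)$ of $M$ has conditional probability greater than $1/3$. Fix one such value for each $x\in\cG$, and let $\delta=|\cG|/2^n$. Then $h\ge(1-\delta)\log3$, so it suffices to prove that $\delta=O(n^{-1/3})$.

Call a link \emph{active} if its value in $T(x)$ is not constant on $\cG$. By (i), an active link takes exactly two values on $\cG$, each of which has probability greater than $1/3$ under every input. We regard it as a bit $L(x)$.

Let $T_i(x)$ be the part of $T(x)$ seen by $P_i$. Suppose that $x,x'\in\cG$ satisfy $x_i=x_i'$ if $i\le n$, or have the same sum if $i=m$. Then $M_i$ has the same law under both inputs. If $T_i(x)\ne T_i(x')$, they must differ on \emph{every} active link of $P_i$, because a common value would have probability greater than $2/3$. The following therefore hold on $\cG$.
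\begin{itemize}
\item[(a)] The XOR of two active links of $P_i$, $i\le n$, is a function of the bit $x_i$, and hence is affine.
\item[(b)] The XOR of two active links of $P_m$ is a function of the sum.
\item[(c)] For each value of the sum, $T_m(x)$ takes at most two values.
\end{itemize}
Consider the connected components of the graph formed on $[n]$ by the active links that do not involve $P_m$.

\emph{Case 1: no component has more than $2n/3$ elements.} Then some union $U$ of components has $n/3\le|U|\le2n/3$. Every active link leaving $U$ ends at $P_m$. By (ii) and (c), $\sigma_U$ takes at most two values on $\cG$ for each value of the sum. Each value of the pair $(\sigma_U(X),S-\sigma_U(X))$ has probability $O(1/n)$. By Chebyshev's inequality, $|S-n/2|\le n^{2/3}$ except with probability $O(n^{-1/3})$. Thus $\delta=O(n^{-1/3})$.

\emph{Case 2: a component $I$ has more than $2n/3$ elements.} Let $L_1,\dots,L_k$ be the active links between $I$ and $P_m$. Applying (a) along paths in $I$, we get a binary matrix $A$ such that $(L_j\oplus L_1)_{2\le j\le k}$ equals $Ax_I$ plus a constant on $\cG$. If $k\le1$, take $A=0$. Let $D$ be the rank of $A$. By (b), $Ax_I$ takes at most $n+1$ values on $\cG$, so $\delta\le(n+1)2^{-D}$. We may thus assume that $D\le2\log n$. By (ii), $\sigma_I$ takes at most two values on $\cG$ for each value of $Ax_I$.

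Any $D+1$ columns of $A$ are dependent. Hence the kernel of $A$ contains $N=\lfloor|I|/(D+1)\rfloor=\Omega(n/\log n)$ nonzero vectors $v_1,\dots,v_N$ with disjoint supports. Write $X_I=X'\oplus\bigoplus_j\varepsilon_jv_j$, where $X'$ and the bits $\varepsilon_j$ are independent and uniform. Given $X'$, the vector $AX_I$ is fixed, and
\begin{equation*}
\sigma_I(X)=\sigma_I(X')+\sum_j\varepsilon_j\Delta_j ,
\end{equation*}
where $\Delta_j$ is the sum of $1-2X'_i$ over the support of $v_j$. The $\Delta_j$ are independent, and each is nonzero with probability at least $1/2$. So at least $N/4$ of them are nonzero, except with probability $O(1/N)$. The Erd\H{o}s--Littlewood--Offord inequality \cite{erdos} states that a uniformly random subset sum of $\ell$ nonzero reals takes any given value with probability $O(\ell^{-1/2})$. Consequently $\delta=O(N^{-1/2})=O(n^{-1/3})$.
\end{proof}

\subsection{Preliminaries on masked bits}
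For bits $a,b,c$, let
\begin{equation*}
\kappa(a,b,c)=a\oplus b(a\oplus c\oplus1).
\end{equation*}
This equals $a$ if $b=0$, and $c\oplus1$ if $b=1$.

\begin{lemma}\label{halve}
Let $N_0,N_1,N_2$ be integers with parities $a,b,c$, such that $N_1-N_0$ and $N_2-N_1$ lie in $\{0,1\}$. Then $\lfloor N_2/2\rfloor-\lfloor N_0/2\rfloor=\kappa(a,b,c)$.
\end{lemma}

\begin{proof}
The left side counts the steps from an odd to an even number. If $b=0$, only the first step can be of this kind, and it is when $a=1$. If $b=1$, only the second can be, and it is when $c=0$.
\end{proof}

Let $r_1,r_2$ be independent fair coins and let $r_3=r_1\oplus r_2$. We call $\mk{a}{d}=a\oplus r_d$ the bit $a$ \emph{under mask $d$}. The bits placed under masks, which we call data, never depend on $r_1,r_2$.

\begin{definition}
A \emph{role} is a task for one party. It is \emph{safe} if everything received in it is a fixed function of a pair
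\begin{equation}\label{pair}
(\theta\oplus r_d,\ \varphi(r_d)\oplus r_e),\qquad d\ne e,
\end{equation}
where the bit $\theta$ and the map $\varphi$ are determined by the data. A safe role is \emph{$d$-open} if it receives $r_d$ itself.
\end{definition}

For fixed data, the pair \eqref{pair} is uniform on $\{0,1\}^2$. The simplest safe role is an \emph{XOR role}. It receives $\mk{a}{d}$ and $\mk{b}{e}$ and forms $\mk{a\oplus b}{f}$, where $\{d,e,f\}=\{1,2,3\}$. The next two lemmas give two-coin gates in the manner of \cite{do}. We spell them out because their exact sizes matter.

\begin{lemma}[Selector]\label{sel}
Let $d\in\{1,2\}$. Suppose that one source party holds $(\mk{\alpha}{d},\mk{v_0}{3})$, that another holds $(\mk{\alpha}{d},\mk{v_1}{3})$, and that $\mk{\beta}{d}$ is available. Five safe roles $B_0,B_1,C_0,C_1,E$ compute $\mk{v_{\alpha\oplus\beta}}{3}$ at $E$, and the sources receive nothing. If $\beta$ is the constant 0, then $C_0,C_1,E$ are $d$-open.
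\end{lemma}

\begin{proof}
Suppose that two parties, numbered 0 and 1, each hold a bit and both know an index $u\in\{0,1\}$. In a \emph{relay with index $u$}, party $u$ sends its bit to a recipient and the other party sends a blank. The recipient sees exactly $u$ and the selected bit.

Put $u=\mk{\alpha}{d}$ and $u'=\mk{\beta}{d}$. For $k=0,1$, the sources relay their second bits to $B_k$ with index $u\oplus k$. Thus $B_k$ sees $(u\oplus k,z_k)$, where $z_k=v_{u\oplus k}\oplus r_3$, and it forwards $z_k$ to $C_k$. Role $C_0$ also receives $u'$ and passes it to $C_1$, so $C_k$ sees $(u',z_k)$. Finally, $C_0$ and $C_1$ relay $z_0,z_1$ to $E$ with index $u'$. Then $E$ sees $(u',z_{u'})$, and $z_{u'}=\mk{v_{\alpha\oplus\beta}}{3}$. All five pairs have the form \eqref{pair} with $e=3$.
\end{proof}

\begin{lemma}[Adder of type $d$]\label{add}
Let $\{d,e\}=\{1,2\}$. From $\mk{s}{e}$, $\mk{a}{3}$ and $\mk{b}{3}$, seven safe roles compute $\mk{s\oplus a\oplus b}{e}$, and also the carry $\lfloor(s+a+b)/2\rfloor$ under masks 3 and $e$. Three of the roles are $d$-open.
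\end{lemma}

\begin{proof}
One XOR role receives $\mk{s}{e},\mk{a}{3}$ and forms $\mk{s\oplus a}{d}$. A second receives $\mk{s\oplus a}{d},\mk{b}{3}$ and forms the sum bit. The carry is $a$ if $s=a$, and $b$ otherwise. So we use these two roles as the sources of a selector with $\alpha=s\oplus a$, $v_0=a$, $v_1=b$ and $\beta=0$. Since $E$ knows $r_d$, it can also put the carry under mask $e$.
\end{proof}

A nonlinear step is much cheaper when two parties already know one of its arguments.

\begin{lemma}[Counter]\label{cnt}
Let $\{d,e,f\}=\{1,2,3\}$. Two safe roles $F,G$, played by parties who both know the data bit $b$, compute $\mk{p\oplus\kappa(a,b,c)}{f}$ from $\mk{p}{e}$, $\mk{a}{d}$ and $\mk{c}{d}$. At the end, $F$ holds $\mk{a}{d}$ and $\mk{p}{e}$, while $G$ holds $\mk{c}{d}$ and the result.
\end{lemma}

\begin{proof}
Role $F$ receives $\mk{a}{d}$ and $\mk{p}{e}$, and sends $g=\mk{p\oplus a}{f}\oplus b\mk{a}{d}$ to $G$. Role $G$ also receives $\mk{c}{d}$, and computes $g\oplus b(\mk{c}{d}\oplus1)$. The two terms $br_d$ cancel, which leaves the stated result. Both received pairs have the form \eqref{pair}.
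\end{proof}

\subsection{The wrap-counting protocol}
If $n\le31$, then $S<32(q-1)$, and the ring protocol modulo $32(q-1)$ does what Theorem \ref{main} requires. Assume from now on that $n\ge32$. Let $w\ge2$ be the integer with
\begin{equation*}
16w-7\le n\le16w+8,
\end{equation*}
and put $J=2w+1$ and $K=8(q-1)$. Since $4J\le n\le8J$, we can fix indices $0=i_0<i_1<\dots<i_{2J}=n$ with all gaps in $\{2,3,4\}$. Party $P_m$ draws $r_1,r_2$ and an independent uniform $Z_0\in\{0,\dots,K-1\}$. It also supplies all masked constants.

\emph{Step 1: the ring.} Let $Z_i=Z_0+X_1+\dots+X_i$, as an integer. Party $P_m$ sends $Z_0$ to $P_1$, and each $P_i$, $i\le n$, sends $Z_i\bmod K$ to $P_{i+1}$. Define the \emph{checkpoints}
\begin{equation*}
t_\ell=\lfloor2Z_{i_\ell}/K\rfloor\bmod2,\qquad0\le\ell\le2J.
\end{equation*}
The sender and the receiver of $Z_{i_\ell}\bmod K$ both know $t_\ell$, and we call them its \emph{holders}. Party $P_m$ holds only $t_0$ and $t_{2J}$. Every other party holds at most one checkpoint, because the gaps are at least 2.

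From one checkpoint to the next, $Z_i$ grows by at most $4(q-1)=K/2$, so $\lfloor2Z_i/K\rfloor$ grows by 0 or 1. Call the $J$ triples $(t_0,t_1,t_2),(t_2,t_3,t_4),\dots$ \emph{blocks}. By Lemma \ref{halve}, the values of $\kappa$ on the blocks add up to the number of wraps,
\begin{equation*}
W=\lfloor Z_n/K\rfloor .
\end{equation*}
The remaining steps compute $W$ for $P_m$.

\emph{Step 2: the parity of $W$.} We process the blocks in an order that lets Step 3 reuse the roles of this step. Set $d_k=1$ if $k\equiv0,1\pmod4$, and $d_k=2$ otherwise. Split $[J]$ into two increasing lists according to $d_k$:
\begin{equation*}
1,4,5,8,9,\dots\qquad\text{and}\qquad2,3,6,7,10,\dots
\end{equation*}
One list ends with $2w+1$ and the other with $2w-1$. Concatenate them in that order, and label the blocks from left to right by the resulting sequence. Write $(a_k,b_k,c_k)$ for the block labelled $k$, and put $\alpha_j=c_{2j-1}$ for $j\in[w]$. For $j<w$, the label $2j-1$ is followed by $2j+2$. Hence
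\begin{equation}\label{adj}
\alpha_j=a_{2j+2}\quad(j<w),\qquad\alpha_w=t_{2J}.
\end{equation}
Set $e_k=3$ for odd $k$, and $e_k=3-d_k$ for even $k$. Then $\{d_k,e_{k-1},e_k\}=\{1,2,3\}$ and
\begin{equation}\label{masks}
e_{2j}=d_{2j-1}=d_{2j+2}.
\end{equation}

Let $W_k$ be the sum of $\kappa$ over the blocks labelled $1,\dots,k$, and let $p_k=W_k\bmod2$. For $k=1,\dots,J$ in turn, the two holders of $b_k$ play the roles $F_k,G_k$ of a counter. They compute $\mk{p_k}{e_k}$ from $\mk{p_{k-1}}{e_{k-1}}$, $\mk{a_k}{d_k}$ and $\mk{c_k}{d_k}$. Lemma \ref{assign} below says who supplies the masked checkpoints. Role $G_J$ sends $\mk{p_J}{3}$ to $P_m$. One more safe role, called $F_{2w+2}$, just receives $\mk{\alpha_w}{e_{2w}}$ and $\mk{p_J}{3}$.

\emph{Step 3: the first carries.} Let $j\in[w]$ and $d=e_{2j}$. By \eqref{adj} and \eqref{masks}, role $G_{2j-1}$ holds $(\mk{\alpha_j}{d},\mk{p_{2j-1}}{3})$ and role $F_{2j+2}$ holds $(\mk{\alpha_j}{d},\mk{p_{2j+1}}{3})$. They serve as the sources of selector $j$, with
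\begin{equation*}
v_0=p_{2j-1},\quad v_1=p_{2j+1}\oplus1,\quad\beta=\alpha_j\oplus p_{2j}.
\end{equation*}
Its role $C_0$ is played by a holder of $\alpha_j$ other than $P_m$. This party receives $\mk{p_{2j}}{d}$ from $G_{2j}$ and forms $\mk{\beta}{d}$ itself, so the role remains safe. For $j<w$, the other holder of $\alpha_j$ plays $B_0$.

Selector $j$ outputs $\kappa(p_{2j-1},p_{2j},p_{2j+1})$ under mask 3. By Lemma \ref{halve}, and since $W_1\le1$, these $w$ bits add up to $\lfloor W/2\rfloor$.

\emph{Step 4: the remaining digits.} Level $\lambda=0,1,\dots$ starts with $\lfloor w/2^\lambda\rfloor$ bits under mask 3. At level 0, these are the outputs of Step 3. A level with a single bit sends it to $P_m$, and the protocol ends. Any other level feeds its bits, two at a time, to a chain of adders, of type 2 at level 0 and of type 1 above. The running bit $s$ starts at 0 if the number of bits is even. Otherwise it starts at the leftover bit, whose mask is changed by one XOR role. The carries form the next level, and the final masked $s$ goes to $P_m$. In this way $P_m$ receives the binary digits of $\lfloor W/2\rfloor$.

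There is one \emph{exceptional case}, in which $w$ is a power of 2 and $n<16w$. Then $w\ge4$, since $n\ge32$. The last adder has $s=0$, and its two inputs are carries of other adders, each available under two masks. We replace this adder by one XOR role and do not compute the top digit.

\subsection{Proof of achievability in Theorem \ref{main}}
The draw $(Z_0,r_1,r_2)$ is uniform on a set of size $4K=32(q-1)$. It remains to check that there are enough parties, and that the protocol is accurate and secure.

\begin{lemma}\label{assign}
The roles can be given to distinct parties among $P_1,\dots,P_n$, respecting the choices made in Steps 2 and 3, so that every masked checkpoint is available before Step 2. For this, $P_m$ sends a coin in advance only to parties who would learn that coin anyway.
\end{lemma}

\begin{proof}
Let $\nu$ be the number of ones in the binary expansion of $w$. Step 4 has $\sum_{\lambda\ge1}\lfloor w/2^\lambda\rfloor=w-\nu$ adders and $\nu-1$ changes of mask. The number of roles is therefore
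\begin{equation*}
(2J+1)+5w+7(w-\nu)+(\nu-1)=16w+2-6\nu,
\end{equation*}
or six fewer in the exceptional case. If $\nu\ge2$, or in the exceptional case, this is at most $16w-10\le n-3$. Otherwise $n\ge16w$ and it equals $16w-4$. We can thus add three 1-open roles that receive only $r_1$, and still have at most $n$ roles.

Party $P_m$ supplies $t_0$ and $t_{2J}$ under any mask. For $j<w$ and $d=e_{2j}$, the party playing $B_0$ in selector $j$ knows $\alpha_j$ and will see $\mk{\alpha_j}{d}$. It may therefore be given $r_d$ in advance, and it supplies $\mk{\alpha_j}{d}$.

What remains is $c_{2j}$ under mask $d_{2j}$ for each $j\in[w]$, and the checkpoint $c_{2w+1}$, where the two lists meet, under both masks 1 and 2. With $u=\lfloor w/2\rfloor\ge1$, these are $u+1$ requests for mask 1 and at most $u+2$ for mask 2. We meet a request for mask $d$ by giving a $d$-open role to a holder of the checkpoint and sending it $r_d$ in advance. For $c_{2w+1}$ we use both holders.

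Level 0 has $3u\ge u+2$ roles that are 2-open. If $u\le2$, the three added roles cover the requests for mask 1. If $u\ge3$, level 1 has $\lfloor u/2\rfloor$ adders, none of which was replaced. There are then at least $3\lfloor u/2\rfloor+3\ge u+1$ roles that are 1-open.

No party among $P_1,\dots,P_n$ holds two checkpoints, so these assignments do not conflict with each other or with Steps 2 and 3. The other roles go to any of the unused parties.
\end{proof}

\begin{lemma}
The wrap-counting protocol is accurate and secure.
\end{lemma}

\begin{proof}
Party $P_m$ knows the masks, so it learns $W$. Together with $Z_n\bmod K$, this gives $Z_n$ and hence $S=Z_n-Z_0$. In the exceptional case, it learns $W\bmod2w$ and hence $S\bmod2wK$. This determines $S$, because $S\le n(q-1)<16w(q-1)=2wK$. It then adds $X_m$.

Everything that $P_m$ receives is a function of $(S,Z_0,r_1,r_2)$, and its draw is independent of the inputs. This proves security against $P_m$.

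Let $i\le n$. By Lemma \ref{assign}, the view of $P_i$ is a fixed function of $X_i$, of $Z_{i-1}\bmod K$, and of at most one pair of the form \eqref{pair}. Given the inputs, $Z_{i-1}\bmod K$ is uniform. Given the inputs and $Z_0$, all the data are fixed, so the pair is uniform. The law of the view therefore depends only on $X_i$.
\end{proof}

This completes the proof of Theorem \ref{main}.

\begin{remark}
The protocol is accurate and secure for every fixed input, so it does not rely on the uniform prior. The upper bound also holds when every party is to learn the sum, since $P_m$ can announce it.
\end{remark}

\section{Discrete memoryless model}
In the second model of \cite{la}, the parties observe $N$ independent copies of $X=(X_1,\dots,X_m)$, which has a known law on a finite set. Party $P_i$ sees the $i$th coordinates and wants $f_i(X)$ for every copy. Protocols use private channels and are deterministic.

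\begin{definition}
A sequence of protocols is \emph{asymptotically accurate} if each party obtains its $N$ outputs with error probability tending to 0. It is \emph{asymptotically secure} if no party can recover the whole input sequence of another party with error probability tending to 0.
\end{definition}

Proposition 3 of \cite{la} uses polar codes to treat the XOR of three bits, when some pair satisfies $H(X_i,X_j)>2H(X_i\oplus X_j)$. Time sharing settles the general case.

\begin{prop}
Let $m\ge2$. Asymptotically accurate and secure protocols exist if and only if
\begin{equation}\label{cond}
H(X_j|X_i,f_i(X))>0\quad\text{for all }i\ne j.
\end{equation}
Under \eqref{cond}, the outputs can be computed without error, and so that any party's probability of guessing another's input sequence is exponentially small in $N$.
\end{prop}

\begin{proof}
If \eqref{cond} fails for $(i,j)$, then $X_j$ is almost surely a function of $(X_i,f_i(X))$. So $P_i$ recovers the sequence of $P_j$ whenever its own outputs are correct.

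For the direct part, split the copies into $m$ groups of nearly equal size. For group $k$, everyone sends their inputs to $P_k$, who returns to each party its outputs. Outside its own group, $P_i$ sees only $(X_i,f_i(X))$ for each copy. Let $\gamma$ be the best probability of guessing $X_j$ from this pair; by \eqref{cond}, $\gamma<1$. Since the copies are independent, $P_i$ guesses the sequence of $P_j$ with probability at most $\gamma^{N-\lceil N/m\rceil}$.
\end{proof}

\begin{remark}
For the XOR, three independent uniform bits satisfy \eqref{cond} but not the correlation condition of \cite{la}. On the other hand, \eqref{cond} fails when $X_3$ is constant, so such sources must be excluded from Proposition 3 of \cite{la}. The proof also shows how weak this security notion is: each party may see a $1/m$ fraction of all the data.
\end{remark}

\section{Open problems}
For many parties, the cost of adding bits lies between $\log3-o(1)$ and 5. We do not know its value, or whether it converges as $m$ grows. The conjectured equality $\rho(m,2)=\log m$ holds for $m=3$ \cite{dpp} and fails for $m\ge33$; our results leave $4\le m\le32$ undecided. For large alphabets, the additive constant in Theorem \ref{main} remains to be found. In the memoryless model, the next question is the least rate of leakage that deterministic protocols can achieve.

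\end{document}
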